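\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vr}{\mathrm{v}}
\newcommand{\bz}{\bar\zeta}
\newcommand{\dbl}[1]{[\![#1]\!]}

\begin{document}

\title{Optimal laddering of CAT bonds:\\ exact short-maturity asymptotics and a semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
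We study an insurer with exponential utility who covers one layer with overlapping CAT bonds of maturity $\ell$. The bonds pay a common coupon rate, cannot be bought back, and all end when the layer is hit. The state of this control problem is the whole maturity profile. We solve it at the leading order as $\ell\to0$, assuming that the frictionless optimal cover is a regular positive It\^o process with positive volatility and no downward jump between two hits. The unknown parameters need not have a finite-dimensional filter. When the cap on the number of bonds and the issuing cost are negligible, we give the exact asymptotic loss in closed form. We approach it by a policy which solves one convex program per maturity period, built on the energy of a log-gas. We also describe every asymptotically optimal policy. After a hit, it rebuilds the ladder of maturities along Wigner's semicircle law. Afterwards, it keeps the ladder uneven at small scales, with an explicit second inverse moment.
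\end{abstract}

\section{Introduction}

An insurer who is protected by CAT bonds can raise its cover at any time, by issuing a new bond. It can lower the cover only by letting old bonds mature. It therefore gains from spreading its maturities over time, that is, from holding a \emph{ladder}. But each adjustment deforms the ladder, and the deformation comes back one maturity later. Moreover, a catastrophe which triggers the bonds destroys the whole ladder, which has to be built again.

Baradel \cite{B} formulates the issue of CAT bonds as an impulse control problem with Bayesian learning, following \cite{BBD}, and characterizes the value function by a system of quasi-variational inequalities. As for pending orders \cite{BP}, each running bond adds its own variables to the state. The computations of \cite{B} are made with at most $\kappa=2$ running bonds, and this curse of dimensionality is presented there as the main limit of the approach. What an optimal program with many bonds looks like is left open.

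In this paper, we answer this question for one layer and a common coupon rate, when the maturity $\ell$ is short. Let $Y$ be the cover that the insurer would hold without any friction. We assume that it is a regular It\^o process, bounded and bounded away from zero, with volatility $\sigma>0$, which can jump downwards only when the bonds are triggered. Suppose that the cap $\kappa$ is large enough and the issuing cost small enough. We prove that the loss in certainty equivalent is equivalent to
\begin{equation}\label{intro}
\frac{3\gamma}{8\pi^2}\;\ell^2\log^2\frac1\ell\;\;\E^{\Q}\Big[\int_0^T q_t\frac{\sigma_t^4}{Y_t^2}\,dt+\frac12\sum_{\zeta_j<T}q_{\zeta_j}\sigma_{\zeta_j}^2\Big].
\end{equation}
Here $\gamma$ is the risk aversion, $q$ is the coupon rate, $\Q$ is the pricing measure of the insurer, and the $\zeta_j$ are the initial time and the trigger times. The integral is the cost of maintaining the ladder, and the sum is the cost of rebuilding it.

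The proof also yields the policies. We give an explicit scheme which comes arbitrarily close to the constant in \eqref{intro}. Given $Y$, it needs no grid on the state space. Conversely, all the policies which attain \eqref{intro} share two features. During the rebuilding phase, the cumulative issuance within a maturity period follows the quantile function of the semicircle law. After this phase, the ladder is not evenly spread, and we compute its unevenness scale by scale.

The main idea is to regard the cumulative notionals as ordered particles. Their logarithmic energy, with a weight which is itself logarithmic in the distance between two issue dates, solves the dynamic programming equation at the leading order. This rests on the identity $\frac1{aa'}=\frac1{a(a+a')}+\frac1{a'(a+a')}$, which is classical for the Calogero model \cite{Ca} and for Dyson's Brownian motion \cite{Dy,RS}. The trade-off which governs the rebuilding phase has the form of the action of Matytsin \cite{Ma}.

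Our result belongs to the literature on small frictions. There, utility maximization reduces to the tracking of a target, and the local problem is finite-dimensional; see \cite{CRT}, from which we take the use of lower bounds in probability, and \cite{AMS} for the square-root effect of a fixed cost. Here the local problem is infinite-dimensional. The dispersion of debt maturities is studied in \cite{CHZ}, from the viewpoint of rollover risk. The closest mechanism that we know of is the balancing of random supply on a line \cite{KMTZ,K1,K2}. As observed in these works, time then acts as a second space dimension, as in planar matching \cite{AKT,AST}. To our knowledge, the formula \eqref{intro}, the scheme and the two limit laws are new.

Section 2 sets the model and Section 3 states the results. Section 4 proves the lower bound on the loss and studies the case of equality. Section 5 defines the scheme and proves the upper bound. Section 6 concludes the proofs. Section 7 checks the assumptions in a model with an arbitrary prior, and Section 8 discusses what is not covered.

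\section{The framework}

\subsection{General framework}

We fix a horizon $T>0$ and a filtered space $(\Omega,(\cF_t),\mathbb P)$ satisfying the usual conditions, with $\cF_0$ trivial. The filtration is what the insurer observes. If some parameters are unknown, $\mathbb P$ is the mixture over the prior.

A counting process $N$ records the catastrophes which hit the layer. We call them \emph{triggers}, denote their times by $\zeta_1<\zeta_2<\dots$, and set $\zeta_0:=0$. Without any bond, the final cash is an $\cF_T$-measurable variable $\Xi$.

\subsection{The control}

A control is a sequence $\phi=(\tau_i,n_i)_{i\ge1}$ of non-decreasing stopping times $\tau_i$ and of $\cF_{\tau_i}$-measurable notionals $n_i>0$. The number $\nu$ of bonds issued before $T$ is finite. The end of the $i$-th bond and the total cover are
\[
\vartheta_i:=(\tau_i+\ell)\wedge\inf\{\zeta_j:\zeta_j>\tau_i\},\qquad y_t:=\sum_{i\ge1}n_i\mathbf 1_{\{\tau_i\le t<\vartheta_i\}}.
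\]
The control is admissible if at most $\kappa\in\mathbb N^*\cup\{\infty\}$ bonds run at each time and if $y\le\bar y$, where $\bar y$ is a fixed constant.

\subsection{Gain function}

A running bond costs the coupon rate $q_t$ per unit of notional, and pays its notional at a trigger. Each issue costs $H_0\ge0$. For $\gamma>0$, we set
\[
X^y:=\Xi+\int_0^Ty_{t-}(dN_t-q_tdt),\qquad J(\phi):=-\frac1\gamma\log\E^{\mathbb P}\big[\exp(-\gamma(X^y-H_0\nu))\big].
\]
The value $\vr(\ell,\kappa,H_0)$ is the supremum of $J$ over the admissible controls.

Our first assumption is the first-order condition of the problem in which $y$ is chosen freely, see e.g.\ \cite{D6}.

\begin{Assumption}\label{A1}
There are a constant $C_0\ge1$ with $4C_0\le\bar y$ and a process $Y$ such that $q$ and $Y$ are adapted, c\`adl\`ag and valued in $[1/C_0,C_0]$. The variable $\exp(-\gamma X^Y)$ is integrable, and $N$ has intensity $q$ under the probability $\Q$ whose density is proportional to it.
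\end{Assumption}

The second one is the regularity of $Y$.

\begin{Assumption}\label{A2}
There are a $\Q$-Brownian motion $W$ and a counting process of $\Q$-intensity at most $C_0$, whose jumps are called catastrophes and include the triggers, such that
\[
Y=Y^c+U,\qquad dY^c_t=b_tdt+\sigma_tdW_t,\qquad |b|\le C_0,\quad0<\sigma\le C_0.
\]
The processes $U$ and $\sigma$ are adapted and c\`adl\`ag. Between two catastrophes, $U$ is constant and $\sigma$ is continuous. At a catastrophe which is not a trigger, the jump of $U$ is non-negative. Finally, with $\sigma$ frozen after $T$, $\E^{\Q}[|\sigma_{\tau+h}-\sigma_\tau|^2\,|\,\cF_\tau]\le C_0h$ for all stopping times $\tau$ and all $h>0$.
\end{Assumption}

Both assumptions hold throughout. From now on, $\E$ is the expectation under $\Q$. We set
\[
\vr_0:=-\frac1\gamma\log\E^{\mathbb P}[\exp(-\gamma X^Y)],\quad e:=y-Y,\quad \cE_t:=\exp\Big(-\gamma\int_0^te_{s-}(dN_s-q_sds)\Big),
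\]
and $g(z):=\exp(-\gamma z)-1+\gamma z\ge0$. Since $e$ is bounded and $N_T$ has all exponential moments under $\Q$, the definition of $\Q$ and It\^o's formula give
\begin{equation}\label{loss}
\vr_0-J(\phi)=\frac1\gamma\log\E[\cE_T\exp(\gamma H_0\nu)],\qquad\E[\cE_T]=1+\E\int_0^T\cE_tq_tg(e_t)\,dt.
\end{equation}
In particular, $Y$ is optimal in the absence of frictions and $\vr_0$ is the corresponding value.

\subsection{Episodes}

The $j$-th \emph{episode} is the period $[\zeta_j,\zeta_{j+1}\wedge T)$. When we work in an episode, we condition $\Q$ on $\{\zeta_j<T\}$, we take $\zeta_j$ as the origin of time, and we denote by $\bz$ the length of the episode. We let $I_t$ be the total notional issued in the episode up to time $t$, with $I_t=0$ for $t<0$. Then $I$ is non-decreasing and
\[
y_t=I_t-I_{t-\ell},\qquad 0\le t<\bz.
\]
From time $\bz$ on, we freeze $Y$ at $Y_{\bz-}$ and set $b=\sigma=0$. Thus $U$ is non-decreasing, and we normalize it by $U_0=0$. The Brownian motion is extended to all times, on a larger space if needed. The $n$-th \emph{cycle} is $[n\ell,(n+1)\ell)$.

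We use the notation
\[
L:=\log(1/\ell),\qquad K:=\frac3{4\pi^2}.
\]
Limits are taken as $\ell\to0$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. The constants $C$ and $c>0$ may change from line to line and do not depend on $\ell$.

\section{Value function characterization}

We introduce
\[
\cC:=\frac{3\gamma}{8\pi^2}\,\E\Big[\int_0^Tq_t\frac{\sigma_t^4}{Y_t^2}\,dt+\frac12\sum_{j\ge0}\mathbf 1_{\{\zeta_j<T\}}q_{\zeta_j}\sigma_{\zeta_j}^2\Big].
\]

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] If $\ell/\kappa+\sqrt{H_0}=o(\ell^2L^2)$, then
\[
\frac{\vr_0-\vr(\ell,\kappa,H_0)}{\ell^2L^2}\longrightarrow\cC.
\]
Moreover, the control $\phi^\theta$ of Section 5, with $M=\min(\kappa,\lceil\ell/\sqrt{H_0}\rceil,\lceil1/\ell\rceil)$ issue dates per cycle, satisfies
\[
\lim_{\theta\to0}\limsup_{\ell\to0}\frac{\vr_0-J(\phi^\theta)}{\ell^2L^2}=\cC.
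\]
\item[(ii)] For small $\ell$, uniformly in $\kappa$ and in $H_0\le\ell^2$, the ratio of $\vr_0-\vr(\ell,\kappa,H_0)$ to $\ell^2L^2+\ell/\kappa+\sqrt{H_0}$ lies between two positive constants.
\end{itemize}
\end{theorem}

Part (ii) shows that the condition in (i) has the right order. Below about $1/(\ell L^2)$ running bonds, the cap costs more than the fixed maturity.

We say that a sequence of admissible controls $\phi^\ell$ is \emph{asymptotically optimal} if $(\vr_0-J(\phi^\ell))/(\ell^2L^2)\to\cC$. We denote by $\mathcal S$ the distribution function of the semicircle density
\[
\varrho_*(z):=\frac1{2\pi}\sqrt{(4-z^2)^+}.
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Every asymptotically optimal sequence has the following properties in each episode.
\begin{itemize}
\item[(i)] Fix $x\in(0,1)$, and set $n:=\lfloor\ell^{-\alpha}\rfloor$ for $\alpha\in(0,1)$. Then, in measure for $d\alpha\otimes\Q$,
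\[
\frac{I_{(n+x)\ell}-I_{(n+1/2)\ell}}{\sigma_0\sqrt{2K\,n\ell\log n}}\longrightarrow\mathcal S^{-1}(x).
\]
\item[(ii)] Let $\mathsf J\subset(0,T)$ be a compact interval of positive length, and let $\chi$ be Lipschitz with compact support in $(0,1)$. On the event that $\mathsf J\subset(0,\bz)$ and that $\mathsf J$ contains no catastrophe, we have, in probability,
\[
\int_0^1\frac{\chi(\alpha)}{|\mathsf J|}\int_{\mathsf J}\Big(\frac{Y_t}{L^{-1}+\ell^{-\alpha}(I_{t+\ell^{1+\alpha}}-I_t)}\Big)^2dt\,d\alpha\longrightarrow\int_0^1\frac{\chi(\alpha)}{1-\alpha}\,d\alpha.
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (i), $\sigma_0$ is the volatility at the start of the episode. After $n$ cycles, almost all the cover is still renewed near the multiples of $\ell$. The notional issued in the bulk of the cycle is of order $\sqrt{n\ell\log n}$, and its profile does not depend on the model.

In (ii), $\ell^{-\alpha}(I_{t+\ell^{1+\alpha}}-I_t)$ is the density of the ladder on a fraction $\ell^\alpha$ of a cycle. For an evenly spread ladder it would be close to $Y_t$, and $1/(1-\alpha)$ would be replaced by $1$. Such a ladder is therefore not asymptotically optimal.
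\end{remark}

\section{Lower bound on the loss}

In this section, we fix an episode and a sequence of admissible controls such that
\begin{equation}\label{apriori}
\int_0^{\bz}e_t^2\,dt=O_P(\ell^2L^2).
\end{equation}
We set $\hat e:=e\mathbf 1_{\{|e|\le1/L\}}$, so that $\int_0^{\bz}|e-\hat e|\,dt=O_P(\ell^2L^3)$. We define two random measures on $[0,\bz)$:
\[
\mu^\ell(dt):=\frac{\hat e_t^2}{\ell^2L^2}\,dt,\qquad\mu(dt):=K\frac{\sigma_t^4}{Y_t^2}\,dt+\frac K2\sigma_0^2\,\delta_0(dt).
\]

\begin{proposition}\label{PL}
Let $G\ge0$ be a bounded measurable process whose paths are continuous almost everywhere and right-continuous at $0$. Then $\int G\,d\mu^\ell\ge\int G\,d\mu-o_P(1)$.
\end{proposition}

\begin{proposition}\label{PE}
If $\mu^\ell(\mathsf J)\to\mu(\mathsf J)$ in probability for every interval $\mathsf J$, then the conclusions of Theorem \ref{T2} hold.
\end{proposition}

Both results come from one local inequality, with which we start.

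\subsection{A local inequality}

Fix $\delta\in(0,1/10)$, an integer $D\ge1$ and a Lipschitz function $\varpi:\mathbb R\to[1/2,2]$. Let $0<t_0<t_1\le T$ be multiples of $\ell$, and let $f>0$. These three numbers are deterministic, may depend on $\ell$, and satisfy
\begin{equation}\label{param}
\ell^{1-4\delta}\le f^2\le1,\qquad t_1\le2\ell^{-\delta}f^2.
\end{equation}
We set $h_0:=\ell^{1-\delta}/f^2$, $h_1:=\ell^{2\delta}$, $\varpi_h:=\varpi(\log(1/h)/L)$ and
\[
w(h):=\mathbf 1_{[h_0,h_1]}(h)\int_{h_0}^h\varpi_x\frac{dx}x,\qquad\rho(t,h):=f+\frac{I_{t+h\ell}-I_t}h.
\]
Note that $\delta L/2\le w(h_1)\le2L$. For a function $h\mapsto k_h$, we write
\[
A[k]:=\int_{t_0}^{t_1}\!\int\frac{k_h\,w(h)}{\rho(t,h)^2}\frac{dh}h\,dt.
\]
We cut the time axis into the cells $\mathsf C_i:=[i\ell/D,(i+1)\ell/D)$. We denote by $P_i$ the average of $I$ on $\mathsf C_i$, and by $\bar e$ the function equal on each cell to the average of $\hat e$. Finally,
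\[
\Gamma:=\frac\ell D\sum_{i:\ \mathsf C_i\cup\mathsf C_{i+1}\subset[t_0,t_1]}\big(f+D(P_{i+1}-P_i)\big)^{-2}.
\]

\begin{lemma}\label{local}
Let $\sigma_*>0$ be random, with $1/\sigma_*=O_P(1)$. On the event that $t_1+3\ell<\bz$, that $[t_0,t_1+3\ell]$ contains no catastrophe, and that $\sigma\ge\sigma_*$ on this interval,
\[
\frac1{\ell^2}\int_{t_0+\ell}^{t_1+\ell}(\hat e-\bar e)^2dt\ \ge\ K\sigma_*^4\big(w(h_1)^2\Gamma+2A[1-\varpi]\big)-o_P(L^2).
\]
\end{lemma}

\begin{proof}
We introduce the force $F:=F_--F_+$, where
\[
F_-(t):=\int\frac{w(h)\,dh}{h\rho(t-h\ell,h)},\qquad F_+(t):=\int\frac{w(h)\,dh}{h\rho(t,h)}.
\]
Both terms are at most $CL^2/f$.

\smallskip
Step 1. We show that the tracking error has to be correlated with $F$:
\begin{equation}\label{correl}
\frac1\ell\int_{t_0}^{t_1}(\hat e-\bar e)_{t+\ell}\,F(t)\,dt\ge\Big(\frac12-o_P(1)\Big)\sigma_*^2A[1]-o_P(1).
\end{equation}
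For a process $V$, write $\Delta V:=V_{t+\ell+h\ell}-V_{t+\ell}$. For a function $z(t,h)$, write $\dbl z:=\ell^{-1}\int_{t_0}^{t_1}\int wz\,dh\,dt$. Since $y=Y+e$,
\[
\frac{\rho(t+\ell,h)}{\rho(t,h)}=1+z_1+z_2,\qquad z_1:=\frac{\Delta Y^c}{h\rho(t,h)},\quad z_2:=\frac{\Delta e}{h\rho(t,h)}.
\]
We have $|\log\rho|\le CL$ for $h\in[h_0,h_1]$. The integral in $t$ telescopes, so that $\dbl{\log(1+z_1+z_2)}=O(h_1L^2)=o(1)$.

The paths of $Y^c$ are H\"older continuous of order $1/2-\delta/8$, and $h_0\ell\ge\ell^2$. Hence $\sup|z_1|=O_P(\ell^{\delta/4})$. The convex function $z-\log(1+z)$ lies above its tangent at $z_1$, and $2|z_1z_2|\le z_1^2/L+Lz_2^2$. This gives
\begin{equation}\label{taylor}
\dbl{z_2}\ge\Big(\frac12-o_P(1)\Big)\dbl{z_1^2}-\dbl{z_1}-L\dbl{z_2^2}-o_P(1).
\end{equation}
By \eqref{apriori}, $L\dbl{z_2^2}\le CL^2(\ell h_0f^2)^{-1}\int_0^{\bz}e^2=O_P(L^4\ell^\delta)$.

Now fix $h$. The variable $1/\rho(t,h)\le1/f$ is $\cF_{t+\ell}$-measurable. Each of
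\[
\Delta Y^c\quad\text{and}\quad\Delta':=(\Delta Y^c)^2-\int_{t+\ell}^{t+\ell+h\ell}\sigma_r^2dr=2\int_{t+\ell}^{t+\ell+h\ell}(Y^c_r-Y^c_{t+\ell})\,dY^c_r
\]
is the sum of a drift term and of a martingale increment. The latter, multiplied by a power of $1/\rho(t,h)$, are orthogonal for values of $t$ which are more than $h\ell$ apart. Therefore, in $L^2(\Q)$,
\[
\Big\|\int_{t_0}^{t_1}\frac{\Delta Y^c}\rho\,dt\Big\|\le\frac{Ch\ell\sqrt{t_1}}f,\qquad\Big\|\int_{t_0}^{t_1}\frac{\Delta'}{\rho^2}\,dt\Big\|\le\frac{C(h\ell)^{3/2}\sqrt{t_1}}{f^2}.
\]
We integrate in $h$ and use \eqref{param}. We get $\dbl{z_1}=O_P(L\ell^{3\delta/2})$ and $\dbl{z_1^2}\ge\sigma_*^2A[1]-O_P(L\ell^{3\delta/2})$.

Next, a change of variable in $t$ and the Cauchy--Schwarz inequality give
\[
\dbl{z_2}=\frac1\ell\int_{t_0}^{t_1}e_{t+\ell}F(t)\,dt+O_P(L^3\sqrt\ell/f).
\]
Replacing $e$ by $\hat e$ creates an error $O_P(\ell L^5/f)$. The integral of $F$ over a cell is $O(h_1\ell L^2/f)$, since $F_-$ and $F_+$ are made of the same terms shifted by at most $h_1\ell$. Hence subtracting $\bar e$ creates an error $O_P(L^3h_1\sqrt{t_1}/f)$. All these errors vanish by \eqref{param}, and \eqref{correl} follows from \eqref{taylor}.

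\smallskip
Step 2. We expand $F^2$. For $h,h'>0$, let $a:=h\rho(t-h\ell,h)$ and $a':=h'\rho(t,h')$. Then $a+a'=(h+h')\rho(t-h\ell,h+h')$. Each term of $F_+^2+F_-^2-2F_+F_-$ involves three dates, and we shift $t$ to the middle one. Here and below, such shifts cost $O(\ell L^4/f^2)=o(1)$. We obtain $\int_{t_0}^{t_1}F^2dt=2\int_{t_0}^{t_1}\iint\mathsf T\,dh\,dh'dt+o(1)$, where
\[
\mathsf T:=\frac{w(h)w(h+h')}{a(a+a')}+\frac{w(h')w(h+h')}{a'(a+a')}-\frac{w(h)w(h')}{aa'}.
\]
If $h+h'>h_1$, only the last term remains. If $h+h'\le h_1$, we use
\begin{equation}\label{three}
\mathsf T=\frac{w(h)\,[w(h+h')-w(h')]}{a(a+a')}+\frac{w(h')\,[w(h+h')-w(h)]}{a'(a+a')}.
\end{equation}
Consider the first term. For $x=h$ and for $x=h+h'$,
\[
0\le w(h+h')-w(h')\le\log\Big(1+\frac h{h'}\Big)\Big(\varpi_x+\frac CL\log\frac{(h+h')^2}{hh'}\Big).
\]
Moreover, since $w(h)\le w(h+h')$,
\[
\frac{w(h)}{a(a+a')}\le\frac1{2h(h+h')}\Big(\frac{w(h)}{\rho(t-h\ell,h)^2}+\frac{w(h+h')}{\rho(t-h\ell,h+h')^2}\Big).
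\]
The kernel $\log(1+h/h')/(h(h+h'))$ has integral $\pi^2/(6h)$ when $h$ is fixed, and $\pi^2/(6(h+h'))$ when $h+h'$ is fixed. Indeed, both reduce to $\int_0^1-\log(1-x)\,dx/x=\pi^2/6$. With the additional logarithm, $\pi^2/6$ is replaced by finite constants. The second term of \eqref{three} is symmetric. Hence the region $h+h'\le h_1$ contributes at most $\frac{2\pi^2}3A[\varpi+C/L]+o(1)$ to $\int F^2$.

\smallskip
Step 3. We estimate the contribution of $h+h'>h_1$. Let $\chi_i$ be the tent function of height $1$ on $\mathsf C_i\cup\mathsf C_{i+1}$. Then $P_{i+1}-P_i=\int\chi_i\,dI$. The functions $\chi_i^-:=(\chi_i-Dh_1)^+$ sum to at most $1$, have integral $(1-o(1))\ell/D$, and remain below $\chi_i$ after a shift of at most $h_1\ell$. So, for $h,h'\le h_1$, the averages of $\rho(t-h\ell,h)$ and of $\rho(t,h')$ with the weight $\chi_i^-(t)$ are at most $(1+o(1))(f+D(P_{i+1}-P_i))$. The function $(x,x')\mapsto1/(xx')$ is convex on $(0,\infty)^2$, and Jensen's inequality gives
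\[
\int_{t_0}^{t_1}\frac{dt}{\rho(t-h\ell,h)\rho(t,h')}\ge(1-o(1))\Gamma.
\]
Since $w(xh_1)/w(h_1)\to1$ for $x\in(0,1]$ and $\iint_{x,x'\le1<x+x'}dx\,dx'/(xx')=\pi^2/6$, we conclude that
\begin{equation}\label{force}
\int_{t_0}^{t_1}F^2dt\le\frac{2\pi^2}3A[\varpi]-\frac{\pi^2}3w(h_1)^2\Gamma+o(1)\,(1+A[1]+L^2\Gamma).
\end{equation}

Step 4. We integrate the inequality $z^2\ge2\lambda zF-\lambda^2F^2$ with $z=(\hat e-\bar e)_{t+\ell}/\ell$ and $\lambda=2K\sigma_*^2$. By \eqref{correl} and \eqref{force}, we get the claim with the error $o_P(1)(1+A[1]+L^2\Gamma)$. For $\varpi\equiv1/2$, this and \eqref{apriori} show that $A[1]+L^2\Gamma=O_P(L^2)$. Any other $\varpi$ multiplies $w$ by at most $4$. Hence the error is always $o_P(L^2)$.
\end{proof}

\subsection{The cost of maintaining the ladder}

Let $\mathsf J$ be as in Theorem \ref{T2}(ii), and let us work on the event described there. We set $\sigma_*:=\min_{\mathsf J}\sigma$ and $Y^*:=\max_{\mathsf J}Y$. We apply Lemma \ref{local} with $D=1$, $f=1/L$, and the largest possible interval $[t_0,t_1+3\ell]\subset\mathsf J$.

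Here $P_{i+1}-P_i$ is the average of $y$ on $\mathsf C_{i+1}$. By Jensen's inequality and \eqref{apriori}, $\Gamma\ge|\mathsf J|/(Y^*)^2-o_P(1)$. We write $h=\ell^\alpha$ and $h_0=\ell^{\alpha_0}$, so that $\alpha_0\to1-\delta$, and we set
\[
\mathsf m(\alpha):=\frac{(Y^*)^2}{|\mathsf J|}\int_{\mathsf J}\frac{dt}{\rho(t,\ell^\alpha)^2}.
\]
Since $\int\hat e^2\ge\int(\hat e-\bar e)^2$ on a union of cells, we obtain
\begin{equation}\label{running}
\mu^\ell(\mathsf J)\ge\frac{K\sigma_*^4|\mathsf J|}{(Y^*)^2}\Big\{\Big(\int_{2\delta}^{\alpha_0}\varpi\Big)^2+2\int_{2\delta}^{\alpha_0}\Big(\int_\alpha^{\alpha_0}\varpi\Big)(1-\varpi(\alpha))\,\mathsf m(\alpha)\,d\alpha\Big\}-o_P(1).
\end{equation}

\subsection{The cost of rebuilding the ladder}

The semicircle law enters through the following classical extremal property.

\begin{lemma}\label{semi}
If $\varrho$ is a probability density with $\int z^2\varrho\le1$, then $\int\varrho^3\ge K+\int|\varrho-\varrho_*|^3$.
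\end{lemma}

\begin{proof}
We have $\varrho^3-\varrho_*^3-3\varrho_*^2(\varrho-\varrho_*)=(\varrho-\varrho_*)^2(\varrho+2\varrho_*)\ge|\varrho-\varrho_*|^3$. Since $\varrho_*^2\ge(4-z^2)/(4\pi^2)$, we also have $\int\varrho_*^2\varrho\ge K=\int\varrho_*^3$.
\end{proof}

\begin{lemma}\label{rebuild}
For every $\eta>0$, $\mu^\ell([0,\eta))\ge K\sigma_0^2/2-o_P(1)$.
\end{lemma}

\begin{proof}
Fix $D\ge2$, and $\delta$ such that $1/\delta$ is an integer. For $4\le k\le1/\delta-2$, the $k$-th \emph{stage} is $[u_k,u_{k+1}]$, where $u_k:=\ell\lceil\ell^{-k\delta}\rceil$. On this stage, we use Lemma \ref{local} with $\varpi\equiv1$ and $f^2=\ell^{1-k\delta}$. Then $w(h_1)=(k-3)\delta L$. The stages end before $2\ell^\delta$. So, with probability tending to one, there is no catastrophe in $(0,3\ell^\delta]$ and $\bz>3\ell^\delta$, and we can take $\sigma_*=\sigma_0-o_P(1)$. Below, $n$ ranges over the cycles of the stages.

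\smallskip
Step 1. We bound the width of the profile. Let $P^n$ and $\bar e^n$ be the vectors of the $D$ cell averages of $I$ and of $\hat e$ in the cycle $n$. Let $\sd$ be the standard deviation of the coordinates of a vector, and set
\[
R_n:=\sd\Big(\sum_{m=0}^n\bar e^m\Big)+L^{1/4}\sqrt{n\ell}.
\]
The vector $P^n$ is the sum over $m\le n$ of the cell averages of $y=Y+\hat e+(e-\hat e)$ in the cycle $m$. The term $e-\hat e$ contributes $O_P(\ell L^3)$. Up to a constant vector, $Y$ contributes the sum of the cell averages of $Y^c-Y^c_{m\ell}$. This is a drift $O(n\ell)$ plus a martingale whose increments have $L^8$-norm $O(\sqrt\ell)$. By Burkholder's inequality on $O(L)$ dyadic blocks, it is $O_P(L^{1/8})\sqrt{n\ell}$, uniformly in $n$. Since $f\le\sqrt{n\ell}$, we get, with probability tending to one,
\begin{equation}\label{width}
\sd(P^n)+f\le R_n\quad\text{for all }n.
\end{equation}

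Let $R$ be the piecewise affine function with $R(n\ell)=R_n$. By \eqref{apriori} and the Cauchy--Schwarz inequality, we have, uniformly on the stages, $\sqrt t\le R(t)\le O_P(L)\sqrt t$ and $|R_{n+1}-R_n|=O_P(L\sqrt\ell)=o_P(R_n)$. The deterministic part of $R$ has Dirichlet integral $O(L^{3/2})$. Thus
\begin{equation}\label{kinetic}
\int_{u_k}^{u_{k+1}}(R')^2dt\le\frac1{\ell^2}\int_{u_k+\ell}^{u_{k+1}+\ell}\bar e^2\,dt+o_P(L^2).
\end{equation}

Step 2. We bound $\Gamma$. Consider the $D$ increasing points $P_{nD+d}+fd/D$, $0\le d<D$. We center them and divide them by $R_n\sqrt{D/(D-1)}$. Let $\varrho_n$ be the density which spreads the mass $1/(D-1)$ uniformly between any two consecutive points. By convexity and \eqref{width}, $\int z^2\varrho_n\le1$. With $\mathsf d_n:=\int|\varrho_n-\varrho_*|^3$, Lemma \ref{semi} gives
\[
\frac1D\sum_{d=0}^{D-2}\big(f+D(P_{nD+d+1}-P_{nD+d})\big)^{-2}=\frac{(1-1/D)^4}{R_n^2}\int\varrho_n^3\ge(1-1/D)^4\frac{K+\mathsf d_n}{R_n^2}.
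\]

Step 3. Set $c_k:=K\sigma_0^2(1-1/D)^2(k-3)\delta L$ and $\mathsf d(t):=\mathsf d_{\lfloor t/\ell\rfloor}$. We add \eqref{kinetic} and Lemma \ref{local}, using $\int\hat e^2=\int\bar e^2+\int(\hat e-\bar e)^2$. Up to $o_P(L^2)$,
\[
\frac1{\ell^2}\int_{u_k+\ell}^{u_{k+1}+\ell}\hat e^2dt\ge\int_{u_k}^{u_{k+1}}\Big[(R')^2+\frac{c_k^2}{R^2}\Big(1+\frac{\mathsf d}K\Big)\Big]dt=2c_k\log\frac{R(u_{k+1})}{R(u_k)}+\mathsf E_k,
\]
where
\[
\mathsf E_k:=\int_{u_k}^{u_{k+1}}\Big[\Big(R'-\frac{c_k}R\Big)^2+\frac{c_k^2\,\mathsf d}{KR^2}\Big]dt\ge0.
\]
By Step 1, the logarithm is $\delta L/2+O_P(\log L)$. Summing over $k$, with $\varepsilon:=\delta+1/D$ and an absolute constant $C$, we get
\begin{equation}\label{defect}
\mu^\ell([0,\eta))\ge\Big(\frac K2-C\varepsilon\Big)\sigma_0^2+\frac1{L^2}\sum_k\mathsf E_k-o_P(1).
\end{equation}
It remains to let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PL}]
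Cut $[0,T]$ into intervals of length $\eta$. On the first one, use Lemma \ref{rebuild}. On those which lie in $(0,\bz)$ and contain no catastrophe, use \eqref{running} with $\varpi\equiv1$ and $\delta\to0$. Bound $G$ from below by its infimum on each interval. The resulting Riemann sums converge almost surely to $\int G\,d\mu$ as $\eta\to0$.
\end{proof}

\subsection{The case of equality}

\begin{proof}[Proof of Proposition \ref{PE}]
Step 1. We prove (i), with the notation of Lemma \ref{rebuild}. Since $\mu([0,\eta))\to K\sigma_0^2/2$ as $\eta\to0$, \eqref{defect} gives $\sum_k\mathsf E_k\le(C\varepsilon\sigma_0^2+o_P(1))L^2$. Fix $\varepsilon_0>\varepsilon$ and keep only the stages with $(k-3)\delta\ge\varepsilon_0$. In the variable $\alpha$ defined by $t=\ell^{1-\alpha}$, they cover $(0,1)$ except for a set of measure at most $\varepsilon_0+C\delta$.

On the $k$-th stage, set $s:=\log t$ and $r(s):=R(t)/\sqrt{2c_kt}$. Then
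\[
\mathsf E_k=c_k\int\Big[2\omega^2+\frac{\mathsf d}{2Kr^2}\Big]ds,\qquad\omega:=r'+\frac12\Big(r-\frac1r\Big).
\]
Hence $\int(\omega^2+\mathsf d/r^2)\,ds\le(C\varepsilon/\varepsilon_0+o_P(1))L$ over the stages that we kept.

We multiply the definition of $\omega$ by the bounded function $(r-1)/(1+r^2)$ and integrate. Its primitive is $O_P(\log L)$ at the ends of the stages, and its product with $r-1/r$ is at least $c\,(1\wedge(r-1)^2)$. As $ds=L\,d\alpha$, the Cauchy--Schwarz inequality gives, over the same stages,
\begin{equation}\label{most}
\int1\wedge\big((r-1)^2+\mathsf d\big)\,d\alpha\le C\sqrt{\varepsilon/\varepsilon_0}+o_P(1).
\end{equation}

On these stages, $c_k=K\sigma_0^2(1+O(\varepsilon/\varepsilon_0))\log n$. If $\mathsf d_n$ is small, $\varrho_n$ is close to $\varrho_*$ in $L^1$, because both have mass one and $\varrho_*$ has compact support. Their quantiles are then close, locally uniformly on $(0,1)$. Since $I$ is monotone, $I_{(n+x)\ell}$ lies between the averages of $I$ on the two neighboring cells. After centering and scaling, these are quantiles of $\varrho_n$ of order $x+O(1/D)$, up to an error $f/R_n\le L^{-1/4}$. The same holds at $x=1/2$.

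Thus the ratio in (i) is as close to $\mathcal S^{-1}(x)$ as we wish when $|r-1|$, $\mathsf d_n$, $\varepsilon/\varepsilon_0$ and $\ell$ are small. We conclude from \eqref{most} by letting $\ell\to0$, then $\varepsilon\to0$, then $\varepsilon_0\to0$.

\smallskip
Step 2. We prove (ii). Let $1+\omega_{\mathsf J}:=(\max_{\mathsf J}\sigma/\min_{\mathsf J}\sigma)^4(\max_{\mathsf J}Y/\min_{\mathsf J}Y)^2$, and work on $\{\omega_{\mathsf J}\le1\}$. Since $\mu^\ell(\mathsf J)\to\mu(\mathsf J)$, the braces in \eqref{running} are at most $1+\omega_{\mathsf J}+o_P(1)$.

Take $\delta$ so small that the support of $\chi$ lies in $(2\delta,1-2\delta)$. The choice $\varpi\equiv1/2$ shows that the integral of $\mathsf m$ over this support is at most $C+o_P(1)$, where $C$ depends only on $\chi$. Next, take $\varpi(\alpha)=1\pm\varepsilon\chi(\alpha)/(1-\alpha)$ with $\varepsilon>0$ small. The braces become
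\[
1\pm2\varepsilon\int\chi(\alpha)\Big(\frac1{1-\alpha}-\mathsf m(\alpha)\Big)d\alpha+O(\varepsilon^2+\delta)+o_P(1).
\]
Using both signs and letting $\delta\to0$, we get
\[
\Big|\int\chi(\alpha)\Big(\frac1{1-\alpha}-\mathsf m(\alpha)\Big)d\alpha\Big|\le C\Big(\varepsilon+\frac{\omega_{\mathsf J}}\varepsilon\Big)+o_P(1).
\]
Replacing $Y^*$ by $Y_t$ in $\mathsf m$ adds an error of at most $C\omega_{\mathsf J}+o_P(1)$. We apply this to each piece of a fine partition of $\mathsf J$ and average. By continuity, the oscillations on the pieces tend to zero with the mesh. We finally let $\varepsilon\to0$.
\end{proof}

\section{Numerical scheme and upper bound}

We fix $\theta\in(0,1)$ and the number $M\ge1$ of issue dates per cycle. In this section, constants and the meaning of ``small $\ell$'' may depend on $\theta$. They do not depend on $M$, on $n$ or on the episode.

\subsection{The scheme}

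A maturity profile is a point of $\mathbf S:=\{x\in\mathbb R^M:0<x_1<\dots<x_M<1\}$. We extend it to all $i\in\mathbb Z$ by reflection at the integers, which we call \emph{walls}: $x_{1-i}=-x_i$ and $x_{i+2M}=x_i+2$. We write $\langle\cdot\rangle$ for the average over $2M$ consecutive values of $i$, and
\[
\|x\|^2:=\frac1M\sum_{i=1}^Mx_i^2,\quad u_i:=\frac{i-1/2}M,\quad\rho_{i,k}:=\frac Mk(x_{i+k}-x_i),\quad m_k:=\langle\rho_{i,k}^{-2}\rangle.
\]
We have $\langle\rho_{i,k}\rangle=1$ and, by Jensen's inequality, $1\le m_k\le m_1$.

Let $\Theta$ be an integer, chosen in Lemma \ref{coerc} in terms of $\theta$ only. For a real number $n\in[0,T/\ell+2]$, we define the weights and the energy
\[
w_k:=\Big(\theta L+\log^+\frac{(n+1)(k\wedge M)}M\Big)\mathbf 1_{\{k\le\Theta M\}},\qquad\Phi_n(x):=-\frac1M\sum_{k\ge1}w_k\langle\log\rho_{i,k}\rangle.
\]
The function $\Phi_n$ is convex and non-negative, and it tends to $+\infty$ at the boundary of $\mathbf S$. All weights are at most $w_*:=(1+\theta)L+\log(T+3)$, and $w_*\le3L$ for small $\ell$.

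In each episode, bonds are issued at the dates $t_{n,i}:=(n+(i-1)/M)\ell$, $1\le i\le M$. The cover is split in two. A main ladder follows $Y$ with a delay of one cycle. A thin buffer, of size $\beta(t):=L^{-1/4}\sqrt{t+\ell}$, absorbs the recent moves of $Y$. We set
\[
Z_n:=Y_{n\ell}-\beta(n\ell),\qquad s_n:=\frac{\sigma_{n\ell}}{Z_n},\qquad\tilde s_n:=\frac{\sqrt{\sigma_{n\ell}^2+\theta}}{Z_n}.
\]
For small $\ell$, $Z_n\in[1/(2C_0),C_0]$. Let $B^n$ be the affine interpolation of $u\mapsto W_{(n+u)\ell}-W_{n\ell}$ on the grid of step $1/(n+1)$ of $[0,1]$.

We start from $X_i^0:=1/2+\sqrt\ell\,(u_i-1/2)$. At time $(n+1)\ell$, we compute $\xi_i^n:=B^n(u_i)-X_i^nB^n(1)$ and solve the strictly convex program
\begin{equation}\label{prox}
\hat X^{n+1}:=\argmin_{x\in\mathbf S}\Big\{\frac{\|x-X^n-s_n\xi^n\|^2}{(1+\theta)\tilde s_n^2\ell}+4K\Phi_{n+1}(x)\Big\}.
\end{equation}
We then insert the jumps of the cycle. With $U_i^n:=U_{t_{n,i}}-U_{n\ell}$ and $U^n:=U_{(n+1)\ell}-U_{n\ell}$, we set
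\begin{equation}\label{jump}
X_i^{n+1}:=\frac{Z_n\hat X_i^{n+1}+U_i^n}{Z_n+U^n}.
\end{equation}
Finally, the cumulative notional at the date $t=t_{n,i}$ is
\begin{equation}\label{policy}
I_t:=\frac{Z_0}2+\sum_{m<n}Z_m+Z_nX_i^n+\sup_{0\le r\le t}\tilde I_r,\qquad\tilde I_r:=Y_r-Y_0+\frac1\ell\int_0^r\beta.
\end{equation}
This sequence is adapted and increasing, since $X^n\in\mathbf S$. At most $M$ bonds run at each time. The main ladder and the buffer each contribute at most $2C_0$ to $y$. We denote by $\phi^\theta$ the control which restarts this rule at each trigger. It is admissible if $M\le\kappa$.

\begin{proposition}\label{PU}
Let $[t]:=(\lfloor t/\ell\rfloor-1)^+\ell$. In each episode, the control $\phi^\theta$ satisfies
\[
\E\int_0^{\bz}\frac{e_t^2\,dt}{\sigma_{[t]}^2+\theta}\le\ell^2L^2\Big\{K\,\E\Big[\frac12+\int_0^{\bz}\frac{\sigma_t^2}{Y_t^2}dt\Big]+C_1\theta+o(1)\Big\}+\frac{C\ell}M,
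\]
where $C_1$ depends only on $C_0$ and $T$. For small $\ell$, the left-hand side is at most $C(\ell^2L^2+\ell/M)$ in all episodes.
\end{proposition}

\subsection{The energy as an approximate value function}

We have $d\Phi_n=-\langle F_i\,dx_i\rangle$, where
\[
F_i:=\sum_{k\ge1}\frac{w_k}k\Big(\frac1{\rho_{i-k,k}}-\frac1{\rho_{i,k}}\Big)
\]
satisfies $F_{1-i}=-F_i$ and $F_{i+2M}=F_i$. We set $k_0:=M/(n+1)$ and $A:=\sum_{k_0\le k\le M}w_km_k/k$. For small $\ell$, $A\le6L^2m_1$. The next lemma is a converse of \eqref{force}.

\begin{lemma}\label{coerc}
If $\Theta$ is large enough and $\ell$ is small, then, on $\mathbf S$,
\[
\langle F_i^2\rangle\ge\theta^2L^2m_1+\frac{2\pi^2}3A-\frac{\pi^2}3w_*^2.
\]
\end{lemma}

\begin{proof}
We expand the square as in Lemma \ref{local}. By periodicity, there is no boundary term:
\[
\langle F_i^2\rangle=2\sum_k\frac{w_k^2m_k}{k^2}+2\sum_{k,j\ge1}\langle\mathsf T_{k,j}\rangle.
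\]
Here $\mathsf T_{k,j}$ is given by \eqref{three}, with the weights $w_k,w_j,w_{k+j}$ and with $a=k\rho_{i-k,k}$, $a'=j\rho_{i,j}$. The first sum is at least $2\theta^2L^2m_1$.

\smallskip
Step 1. Let $Q:=\Theta M$. If $k+j>Q$, then $\mathsf T_{k,j}=-w_kw_j/(aa')$. An induction on $Q$ gives
\[
\sum_{k,j\le Q<k+j}\frac1{kj}=\sum_{k\le Q}\frac1{k^2}\le\frac{\pi^2}6.
\]
If $k\ge\sqrt\Theta M$, periodicity implies $\rho_{i,k}\ge1-2/\sqrt\Theta$. The pairs with $k\wedge j<\sqrt\Theta M$ contribute at most $4/\sqrt\Theta$ to the sum above, and for them we use $\langle1/(\rho_{i-k,k}\rho_{i,j})\rangle\le m_1$. So, for large $\Theta$, the terms with $k+j>Q$ contribute at least $-\frac{\pi^2}3w_*^2-\frac12\theta^2L^2m_1$ to $\langle F_i^2\rangle$.

\smallskip
Step 2. If $k+j\le Q$, both terms of \eqref{three} are non-negative. We claim that, for every integer $l>k+j$,
\begin{equation}\label{jensen}
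\Big\langle\frac1{\rho_{i,k}\,\rho_{i,k+j}}\Big\rangle\ge\Big(1-\frac{k+j}l\Big)^2m_l.
\end{equation}
Indeed, the sums of $\rho_{i,k}$ and of $\rho_{i,k+j}$ over $i_0\le i<i_0+l-k-j$ are both at most $l\rho_{i_0,l}$. We apply Jensen's inequality to $1/(xx')$ and then average over $i_0$. The same bound holds when the two intervals share their right end.

Fix an integer $p\ge3$. We keep the indices such that $p(1\vee k_0)\le k\le M/(2p^2)$ and $k/p\le j\le pk$. For these, $w_{k+j}-w_j=\log(1+k/j)$, and
\[
\sum_j\frac{\log(1+k/j)}{k+j}\ge c_p:=\int_{2/p}^p\frac{\log(1+1/x)}{1+x}\,dx,\qquad\lim_{p\to\infty}c_p=\frac{\pi^2}6.
\]
We average \eqref{jensen} over $p^2k\le l<p^2(k+1)$. For such $l$, we have $1/(p^2k)\ge1/l$ and $w_k\ge w_l-\log(2p^2)$. These values of $l$ cover the integers of $[k_0,M]$, except for a set on which $\sum1/l\le C_p$, where $C_p$ depends only on $p$. The second term of \eqref{three} is treated symmetrically. Hence the terms with $k+j\le Q$ contribute at least
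\[
4(1-2/p)^2c_p\,(A-C_pLm_1).
\]
Since $A\le6L^2m_1$, this is at least $\frac{2\pi^2}3A-\frac12\theta^2L^2m_1$ for large $p$ and small $\ell$.
\end{proof}

We deduce a dynamic programming inequality for one cycle.

\begin{lemma}\label{step}
Let $\mathsf V_n$ be the minimum in \eqref{prox}. For small $\ell$ and $0\le n\le T/\ell$,
\[
\E[\mathsf V_n|\cF_{n\ell}]\le4K\Phi_n(X^n)+K\tilde s_n^2w_*^2\ell+\frac{K+C\|X^n-\frac12\|^2}{n+1}\log^+\frac1{(n+1)\ell}+\frac C{n+1}+CL\ell.
\]
\end{lemma}

\begin{proof}
Since $B^n$ is independent of $\cF_{n\ell}$, we may treat $x:=X^n$, $s:=s_n$ and $\tilde s:=\tilde s_n$ as constants. We have $s\le\tilde s$ and $c\le\tilde s\le C$.

\smallskip
Step 1. We build a competitor on an auxiliary space. Take independent Brownian motions $W^0,\dots,W^n$ and set
\[
\mathsf B_t(u):=\frac1{\sqrt{n+1}}\sum_{j=0}^nW_t^j\,\big[1\wedge((n+1)u-j)^+\big],\qquad u\in[0,1].
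\]
Then $\mathsf B_\ell$ has the law of $B^n$. We extend $\mathsf B_t$ by $\mathsf B_t(-u)=-\mathsf B_t(u)$ and $\mathsf B_t(u+2)=\mathsf B_t(u)+2\mathsf B_t(1)$. For $t\le\ell$, with the weights of index $n+t/\ell$, we solve
\[
d\mathsf X_i=2K\tilde s^2F_i(\mathsf X)\,dt+s\big(d\mathsf B_t(u_i)-\mathsf X_i\,d\mathsf B_t(1)\big),\qquad\mathsf X(0)=x,
\]
up to the exit time from $\mathbf S$. The equation is compatible with the reflections, so that it holds for all $i\in\mathbb Z$. We apply It\^o's formula to $\Phi_{n+t/\ell}(\mathsf X(t))$.

\smallskip
Step 2. We show that the second-order term is at most $\frac12s^2A+CLm_1$. Let $h:=k/M$, and let $v_{i,k}$ be the variance of $\mathsf B_1(u_{i+k})-\mathsf B_1(u_i)$. For $k\le\Theta M$, we have $v_{i,k}\le Ch$. If no wall lies between $u_i$ and $u_{i+k}$, then $v_{i,k}\le h\wedge((n+1)h^2)$. The term in question is at most
\[
\frac{s^2}{2M}\sum_kw_k\Big\langle\Big(\frac{\sqrt{v_{i,k}}}{h\rho_{i,k}}+1\Big)^2\Big\rangle\le\frac{s^2}{2M}\sum_kw_k\Big\langle\frac{v_{i,k}}{h^2\rho_{i,k}^2}\Big\rangle+CLm_1.
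\]
The pairs with no wall contribute at most $\frac12s^2\sum_{k\le M}w_km_k\min(\frac1k,\frac{n+1}M)\le\frac12s^2A+CLm_1$. For the other pairs, it suffices to prove that
\begin{equation}\label{wall}
\sum_{k\le\Theta M}\frac1k\big\langle\rho_{i,k}^{-2}\mathbf 1_{\{\text{a wall lies in }(u_i,u_{i+k})\}}\big\rangle\le Cm_1.
\end{equation}
The terms with $k<8$ or $k\ge M/2$ are bounded using $m_k\le m_1$. Let $8\le k<M/2$. There are $k$ pairs across the wall $0$. Up to reflection, each one contains the elementary gaps $\rho_{l,1}$ with $k/4\le l\le(k-1)/2$, and there are at least $k/16$ of these. By Jensen's inequality, $\rho_{i,k}^{-2}\le\frac Ck\sum_l\rho_{l,1}^{-2}$, the sum being over these $l$. A given $l$ occurs only for $2l<k\le4l$, and the sum of $1/k$ over this range is at most $1$. The wall $1$ is treated in the same way. This proves \eqref{wall}.

\smallskip
Step 3. We bound the derivative in time. With $\tau:=(n+1)\ell+t$, we have $0\le\partial_tw_k\le1/\tau$. For every pair,
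\[
\log^+\frac1{\rho_{i,k}}\le\frac12\log^+\frac1\tau+\frac\tau{2\rho_{i,k}^2},
\]
and the left-hand side is at most $C$ if $\mathsf X_{i+k}-\mathsf X_i\ge1/4$. We measure sets of pairs by $M^{-1}\sum_{k\le\Theta M}\langle\cdot\rangle$. The pairs with no wall have measure at most $1/2$. If a pair contains a wall and $\mathsf X_{i+k}-\mathsf X_i<1/4$, then $\mathsf X_i$ is within $1/4$ of an integer. Such pairs have measure at most $16\Theta\|\mathsf X-\frac12\|^2$. Therefore
\[
\partial_t\Phi\le\mathsf r_t+Cm_1,\qquad\mathsf r_t:=\frac1\tau\Big[\Big(\frac14+C\|\mathsf X-\tfrac12\|^2\Big)\log^+\frac1\tau+C\Big].
\]

Step 4. The drift of $\mathsf X$ contributes $-2K\tilde s^2\langle F_i^2\rangle$ to the drift of $\Phi$. By Lemma \ref{coerc},
\[
K\langle F_i^2\rangle\ge K\theta^2L^2m_1+\frac A2-\frac{w_*^2}4.
\]
The term $A/2$ compensates the main term of Step 2. For small $\ell$, the first term absorbs all the other multiples of $m_1$. Hence the drift of $\Phi$ is at most $-K\tilde s^2\langle F_i^2\rangle+\tilde s^2w_*^2/4+\mathsf r_t$.

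This is bounded from above, and $\Phi\ge0$ blows up at the boundary. So $\mathsf X$ does not leave $\mathbf S$. By localization and Fatou's lemma, $\cD:=\E\int_0^\ell K\tilde s^2\langle F_i^2\rangle dt$ is finite and
\begin{equation}\label{dissip}
\E[\Phi_{n+1}(\mathsf X(\ell))]+\cD\le\Phi_n(x)+\frac{\tilde s^2w_*^2\ell}4+\E\int_0^\ell\mathsf r_t\,dt.
\end{equation}

The integrated drift of $\mathsf X$ has mean square at most $4K\tilde s^2\ell\,\cD$. Thus $\E\|\mathsf X(t)-x\|^2\le C\ell(1+\cD)$. We may therefore replace $\mathsf X$ by $x$ in $\mathsf r_t$, with a larger $C$, at the cost of $CL\ell(1+\cD)$ in \eqref{dissip}. Let $\xi_i:=\mathsf B_\ell(u_i)-x_i\mathsf B_\ell(1)$. The vector $\mathsf X(\ell)-x-s\xi$ is the integrated drift minus $s\int_0^\ell(\mathsf X-x)\,d\mathsf B_t(1)$. Hence
\[
\frac{\E\|\mathsf X(\ell)-x-s\xi\|^2}{(1+\theta)\tilde s^2\ell}\le\frac{1+\theta/2}{1+\theta}\,4K\cD+C\ell(1+\cD).
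\]
We add $4K$ times \eqref{dissip}. For small $\ell$, the terms in $\cD$ can be dropped. Since $\mathsf X(\ell)\in\mathbf S$ is a competitor in \eqref{prox}, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{PU}}

Step 1. Let $V^n:=\hat X^{n+1}-X^n-s_n\xi^n$. All sums are over $0\le n\le T/\ell$. The operation \eqref{jump} multiplies each gap by at least $Z_n/(Z_n+U^n)$. It thus raises the energy by at most $CLU^n$, and $\E U^n\le C\ell$. Separating the pairs with and without a wall, we find $\Phi_0(X^0)\le\theta L^2/4+CL$. Moreover,
\[
\sum_n\frac1{n+1}\log^+\frac1{(n+1)\ell}\le\frac{L^2}2+L.
\]
Summing Lemma \ref{step}, and using $\Phi\ge0$, we obtain
\begin{equation}\label{sum}
\sum_n\E\frac{\|V^n\|^2}{(1+\theta)\tilde s_n^2\ell}\le K\Big(\frac12+\theta\Big)L^2+Kw_*^2\,\ell\sum_n\E\tilde s_n^2+CL+CL\sum_n\frac{\E\|X^n-\frac12\|^2}{n+1}.
\end{equation}
As $\|X^n-\frac12\|\le1$, this first gives $\sum_n\E\|V^n\|^2\le C\ell L^2$. Now the $s_n\xi^n$ are martingale differences of mean square $O(\ell)$, we have $\|X^{n+1}-\hat X^{n+1}\|\le CU^n$, and $\E U_t^2\le Ct$. It follows that $\E\|X^n-\frac12\|^2\le1\wedge(C(n+1)\ell L^2)$. The last term of \eqref{sum} is therefore $O(L\log L)$.

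Finally, $\ell\sum_n\E\tilde s_n^2$ is bounded. By dominated convergence, its limit is at most $\E\int_0^{\bz}\sigma^2/Y^2dt+\theta C_0^2T$.

\smallskip
Step 2. We compute the tracking error. Let
\[
\mathsf G_t:=\sup_{r\le t}\tilde I_r-\tilde I_t,\qquad\mathsf z_n:=Z_{n+1}-Z_n-U^n.
\]
Thus $\mathsf z_n$ is the increment of $Y^c-\beta$ over the cycle $n$. For $t=t_{n+1,i}$, \eqref{jump} and \eqref{policy} give
\begin{align*}
e_t=Z_nV_i^n&+\big[\sigma_{n\ell}B^n(u_i)-(Y^c_{t-\ell}-Y^c_{n\ell})\big]+\big[\mathsf z_n-\sigma_{n\ell}B^n(1)\big]X_i^n\\
&+\Big[\frac1\ell\int_{t-\ell}^t\beta-\beta(n\ell)\Big]+\mathsf z_n(X_i^{n+1}-X_i^n)+\mathsf G_t-\mathsf G_{t-\ell}.
\end{align*}
We call \emph{size} of a term its mean square, multiplied by $\ell/M$ and summed over $n$ and $i$.

By Assumption \ref{A2}, $\sum_n\int_{n\ell}^{(n+1)\ell}\E|\sigma_r-\sigma_{n\ell}|^2dr\le C\ell$; the stopping at $\bz$ affects only one cycle. The error made by replacing $W_{t-\ell}-W_{n\ell}$ with $B^n(u_i)$ has variance at most $C\ell(\frac1M+\frac1{n+1})$. Also, $(\beta((n+2)\ell)-\beta(n\ell))^2\le C\ell/(n+1)$. So the three terms in brackets have size at most $C(\ell/M+\ell^2L)$.

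By the exponential martingale inequality, $\mathsf z_n^2\le C\ell L$ outside an event of probability $\ell^3$. Moreover, $\E\mathsf z_n^4\le C\ell^2$ and $\E\|X^{n+1}-X^n\|^2\le C\ell+3\E\|V^n\|^2$. Hence the next term has size at most $C\ell^2L$.

For $\mathsf G_t$, set $\lambda:=\beta(t)/(2\ell)$ and $\mathsf O(h):=\sup_{(t-h)^+\le r\le t}|Y^c_r-Y^c_t|$. Then $\E\mathsf O(h)^8\le Ch^4$. Since $U$ is non-decreasing and $\beta$ is concave, $\mathsf G_t\le\sup_{r\le t}(Y^c_r-Y^c_t-\lambda(t-r))$. Splitting $t-r$ dyadically, we find
\[
\E\mathsf G_t^2\le\E\mathsf O(\lambda^{-2})^2+\sum_{k\ge0}\frac{\E\mathsf O(2^{k+1}\lambda^{-2})^8}{(2^k/\lambda)^6}\le\frac C{\lambda^2}\le\frac{C\ell^2L^{1/2}}{t+\ell}.
\]
So the last two terms have size at most $C\ell^2L^{3/2}$.

At the dates of the first cycle, $|e_t|\le C\sqrt\ell+\mathsf G_t$, which adds $O(\ell^2L^{1/2})$. Between two dates, $y$ is constant and the increment of $Y$ has mean square at most $C\ell/M$. Altogether, since $Z_n^2/(\sigma_{n\ell}^2+\theta)=1/\tilde s_n^2$,
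\[
\E\int_0^{\bz}\frac{e_t^2\,dt}{\sigma_{[t]}^2+\theta}\le(1+\theta)\,\ell\sum_n\E\frac{\|V^n\|^2}{\tilde s_n^2}+C\Big(\frac\ell M+\ell^2L^{3/2}\Big).
\]
Together with Step 1, this proves the proposition.\qed

\section{Proof of the main results}

We write the integrand of \eqref{loss} as $G_t^\ell e_t^2$, where $G_t^\ell:=\cE_tq_tg(e_t)/e_t^2$ and $g(z)/z^2$ is extended by $\gamma^2/2$ at $z=0$. Since $e$ is bounded, $\cE$ and $G^\ell$ lie between $C^{-j-1}$ and $C^{j+1}$ in the $j$-th episode. Moreover, $\Q(\zeta_j<T)\le(C_0T)^j/j!$. This justifies the summations over episodes below.

\begin{proof}[Proof of Theorem \ref{T1}]
Step 1. Consider controls such that $\vr_0-J(\phi^\ell)=O(\ell^2L^2)$. By \eqref{loss}, $\int_0^Te^2dt=O_P(\ell^2L^2)$, so that \eqref{apriori} holds in each episode. As $e$ is bounded, $\E\int_0^Te^2dt\to0$, and Doob's inequality gives $\sup_t|\cE_t-1|=o_P(1)$. Hence
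\begin{equation}\label{weight}
G^\ell_t=\Big(\frac{\gamma^2}2+o_P(1)\Big)q_t\quad\text{uniformly on }\{t:|e_t|\le1/L\}.
\end{equation}
Proposition \ref{PL} and Fatou's lemma give $\liminf(\ell L)^{-2}\E\int_0^TG^\ell e^2dt\ge\gamma\cC$. Passing to subsequences, we conclude that $\liminf(\vr_0-\vr)/(\ell^2L^2)\ge\cC$, whatever $\kappa$ and $H_0$.

\smallskip
Step 2. Let $H_0\le\ell^2$, and take $\phi^\theta$ with $M$ as in the statement. Then
\[
\nu\le\frac{MT}\ell+N_T+1,\qquad\frac{H_0M}\ell\le2\sqrt{H_0},\qquad\frac\ell M\le\frac\ell\kappa+\sqrt{H_0}+\ell^2.
\]
By \eqref{loss},
\begin{equation}\label{up}
\vr_0-J(\phi^\theta)\le\frac1\gamma\E\int_0^TG_t^\ell e_t^2\,dt+C\sqrt{H_0}.
\end{equation}
The last assertion of Proposition \ref{PU} now gives the upper bound in (ii).

\smallskip
Step 3. Assume that $\ell/\kappa+\sqrt{H_0}=o(\ell^2L^2)$. By Step 2, \eqref{apriori} and \eqref{weight} hold for $\phi^\theta$. It remains to change the weight in Proposition \ref{PU}, which we do with the help of the lower bound. In the $j$-th episode, choose $a_j\le C^{j+1}$, independent of $\theta$, such that $a_j/(C_0^2+1)$ dominates $G^\ell$ and $\gamma^2q/2$. We write
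\[
\E\int_0^{\bz}G^\ell e^2dt=a_j\,\E\int_0^{\bz}\frac{e^2\,dt}{\sigma_{[t]}^2+\theta}-\E\int_0^{\bz}\Big(\frac{a_j}{\sigma_{[t]}^2+\theta}-G^\ell\Big)e^2dt.
\]
We bound the first term by Proposition \ref{PU}. In the second one, the weight is non-negative. We replace $e$ by $\hat e$, and $\sigma_{[t]}$ by the supremum of $\sigma$ on $[(t-\eta)^+,t]$. We then use \eqref{weight}, Proposition \ref{PL} and Fatou's lemma, and let $\eta\to0$. This gives
\begin{align*}
\limsup\frac1{\ell^2L^2}\E\int_0^{\bz}G^\ell e^2dt\le{}&\frac{\gamma^2}2\E\int q\,d\mu\\
&+a_j\Big\{\E\int\Big(\frac1{\sigma^2}-\frac1{\sigma^2+\theta}\Big)d\mu+C_1\theta\Big\}.
\end{align*}
Here we used that $\int\sigma^{-2}d\mu=K(\frac12+\int_0^{\bz}\sigma^2/Y^2dt)$. This quantity is bounded, so the braces are bounded and tend to $0$ with $\theta$. We sum over the episodes and use \eqref{up}. With Step 1, this proves (i).

\smallskip
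Step 4. We prove the lower bound in (ii). The term $\ell^2L^2$ comes from Step 1. Choose $t_*\in(0,T)$ such that, with probability at least $9/10$, there is no catastrophe in $[0,t_*]$ and $\sigma\ge\sigma_0/2$ on this interval. Call this event $E$.

Cut $[0,t_*]$ into $p$ equal intervals. Say that such an interval $\mathsf J$ is \emph{noisy} if $\inf_{z\in\mathbb R}\int_{\mathsf J}(Y-z)^2dt\ge c|\mathsf J|^2$. If $r$ is its left end, the function $Y^c-Y^c_r-\sigma_r(W-W_r)$ has mean square $O(|\mathsf J|^3)$ in $L^2(\mathsf J)$. By Brownian scaling, for small $c$ and large $p$, the probability that $E$ holds and $\mathsf J$ is not noisy is at most $1/10$. By Markov's inequality, there is an event of probability at least $1/2$ on which $E$ holds, $N_T\le C$, and at least half of the intervals are noisy.

On this event, either at least $p/8$ bonds are issued before $t_*$, or $y$ is constant on at least $p/4$ noisy intervals. In the second case, $\int e^2dt\ge c/p$. By \eqref{loss}, the loss is at least $c\min(H_0p,1/p)$. For $H_0>0$, the choice $p=\lceil H_0^{-1/2}\rceil$ gives $c\sqrt{H_0}$. For finite $\kappa$, the choice $p=9\kappa\lceil t_*/\ell\rceil$ excludes the first case and gives $c\ell/\kappa$.
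\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix an episode and an interval $\mathsf J$. Let $G:=\mathbf 1_{\mathsf J}/C_0$ in this episode and $G:=0$ elsewhere, so that $0\le G\le q$. We split $(\ell L)^{-2}\int_0^TG^\ell\hat e^2dt$ into two non-negative parts, with the factors $G/q$ and $1-G/q$. By \eqref{weight} and Proposition \ref{PL}, each part is asymptotically at least the corresponding integral against the measures $\mu$, in probability. The expectations of these two lower bounds add up to $\gamma\cC$.

By asymptotic optimality and \eqref{loss}, the expectation of the total is at most $\gamma\cC+o(1)$. Hence each part converges in probability to its lower bound. With \eqref{weight}, this gives $\mu^\ell(\mathsf J)\to\mu(\mathsf J)$ in probability, and Proposition \ref{PE} applies.
\end{proof}

\section{Example: an unknown intensity with an arbitrary prior}

Let $\lambda_0$ have an arbitrary prior $m$, on any measurable space. Given $\lambda_0$, the process $N$ is Poisson with intensity $\Lambda(t,\lambda_0)$. We assume that $\Lambda$ is valued in $[\Lambda_-,\Lambda_+]\subset(0,\infty)$ and is Lipschitz in $t$, uniformly in $\lambda$. The parameter may thus be a whole curve of seasonality and warming.

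The loss at a trigger is the insured exposure $\upsilon(W_t)$. Here $W$ is a Brownian motion independent of $(\lambda_0,N)$, and $\upsilon$ is a bounded $C^2$ function with bounded derivatives and $\upsilon'>0$. The insurer observes $N$ and $W$. The coupon rate $q$ is constant, and the premium rate is $q\upsilon(W_t)$ plus a constant. Up to a constant, we then have
\[
\Xi=-\int_0^T\upsilon(W_t)(dN_t-q\,dt).
\]

The law of $N$ has the density
\[
\mathcal L:=\int\prod_{0<\zeta_j\le T}\frac{\Lambda(\zeta_j,\lambda)}q\,\exp\Big(-\int_0^T(\Lambda(t,\lambda)-q)\,dt\Big)m(d\lambda)
\]
with respect to the Poisson law of intensity $q$. Set $d\Q:=\mathcal L^{-1}d\mathbb P$ on $\cF_T$. We use the Clark--Ocone formula \cite{LP}: a square-integrable functional $G$ of a Poisson process of intensity $q$ satisfies
\[
G=\E G+\int_0^T\E[G(N+\delta_t)-G(N)\,|\,\cF_{t-}]\,(dN_t-q\,dt).
\]
Adding a point at $t$ multiplies $\mathcal L$ by $\hat\Lambda(t)/q$, where $\hat\Lambda(t):=\E^{\mathbb P}[\Lambda(t,\lambda_0)|\cF_T]$. Therefore the process
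\[
Y_t:=\upsilon(W_t)+\frac1\gamma\,\E\Big[\log\frac{\hat\Lambda(t)}q\,\Big|\,\cF_t\Big]
\]
satisfies $\gamma X^Y=\log\mathcal L$ up to a constant, and $\Q$ is the measure of Assumption \ref{A1}.

The function $\log\hat\Lambda$ is bounded and Lipschitz in $t$, and $N$ has intensity $q$ under $\Q$. So the second term of $Y$ is bounded, and Lipschitz between two triggers. If $\inf\upsilon>\gamma^{-1}\log(q/\Lambda_-)$ and $\bar y$ is large enough, both assumptions hold, with $\sigma_t=\upsilon'(W_t)$. Theorems \ref{T1} and \ref{T2} apply, with
\[
\cC=\frac{3\gamma q}{8\pi^2}\,\E\Big[\frac{\sigma_0^2}2+\int_0^T\Big(\frac{\sigma_t^4}{Y_t^2}+\frac{q\sigma_t^2}2\Big)dt\Big].
\]
The prior enters this constant and the scheme only through the scalar process $Y$.

\section{Benefits and limits}

At the leading order, learning and the management of the bonds separate. One first computes the frictionless cover, in a problem whose state contains no bond. The notionals then follow from \eqref{prox}. One more running bond adds one variable to a convex program, instead of several dimensions to a partial differential equation.

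The results are asymptotic, and the error terms of our proofs are smaller than the main term only by logarithmic factors. We do not claim that \eqref{intro} is accurate for a maturity of three years. We have treated one layer with an all-or-nothing payoff, and a coupon rate which is common to all running bonds. This includes constant coupons, but not random coupons locked in at the issue. The Brownian component of $Y$ and the absence of downward jumps between triggers are both used in the proofs. In particular, the pure-jump Florida example of \cite{B} is not covered. Finally, outside the regime of Theorem \ref{T1}(i), we determine only the order of the loss.

\end{document}
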